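# Ghost Particles and the Limits of Matrix Perturbation in TomoPIV

Claude

*Autonomous unpublished manuscript*

## Abstract

In the three-camera model of Tomographic Particle Image Velocimetry (TomoPIV), $k$ uniformly random particles in a $d\times d\times d$ volume must be recovered from $3d^2$ line sums. Petra and Schnörr observed that randomly perturbing the nonzero entries of the measurement matrix improves recovery. We ask what the *best* perturbation can achieve. For $d^{3/2}\ll k\le d^2$ and arbitrary positive weights, fixed before the particles are drawn, nonnegativity excludes in expectation only a vanishing fraction of the voxels left after deleting the rays with zero measurement. The proof also gives a bound for every real $m\times n$ matrix with $n\le m^2$, at most $\ell$ nonzero entries per column and bounded row overlaps. For fixed $\ell\geq 2$ and $Cm(m/n)^{1/(\ell-1)}\le k\le m$, with high probability every halfspace containing a fixed fraction of $k$ random columns contains $\Omega(n(k/m)^\ell)$ columns, and $\ell_1$-minimization fails. Neither bounded weights nor stability of the recovery is assumed. Together with a matching lower bound, this shows that the optimally weighted TomoPIV matrix has an $\ell_1$-recovery threshold of order $d^{3/2}$.

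**AMS Subject Classifications:** 65F22, 68U10, 52B05, 60C05

**Keywords:** compressed sensing, positivity constraints, sparse measurement matrices, weak neighborliness, ghost particles, TomoPIV

## 1 Introduction

### 1.1 TomoPIV

TomoPIV [8] reconstructs tracer particles in a fluid from a few simultaneous images. A pixel that records no light shows that its whole line of sight is empty. The voxels that pass this test are the particles together with the *ghosts*, empty voxels whose lines of sight all happen to meet particles. At high seeding densities the ghosts far outnumber the particles, and the reconstruction has to tell the two apart.

Petra and Schnörr [16] studied whether nonnegativity and $\ell_1$-minimization can do this. In their simulations, replacing the ones of the projection matrix by random numbers in $(1,1.001)$ tripled the admissible particle density. The later papers [17, 18] derive critical densities from the expected size of the system that remains after the test above.

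If a small random perturbation helps this much, a designed one might help far more. We ask how many ghosts can be removed when every nonzero entry may be chosen freely.

### 1.2 Compressed Sensing

A nonnegative vector is the only nonnegative solution of its linear system exactly when its support spans a simplicial face of the cone generated by the columns, compare [6]. Dense random matrices of the TomoPIV size permit recovery by linear programming up to sparsity of order $d^2/\log d$, see [16, Sect. 7.1]. For sparse matrices, perturbation can compensate for poor expansion [14].

The negative results known to us do not cover optimized weights.

- Zhang and Pfister [20, Thm. 7] consider random regular matrices with $\ell$ entries per column and $L$ per row. They show that the decoder which uses only zero measurements and equations with one unknown has a threshold $k/n$ of order $L^{-\ell/(\ell-1)}$. This concerns one decoder and one ensemble.
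- Bresler, Guo, Polyanskiy and Yao [3] determine the critical exponent for recovering a random hypergraph from its pair counts. For triples this is the non-partite analogue of unperturbed TomoPIV, and the exponent is $3/2$. Their obstruction is a lack of information. It disappears after a generic perturbation, which gives distinct binary vectors distinct images.
- Sparsity restricts the restricted isometry property [15]. Huang, Rudelson and Tikhomirov [11] show, under assumptions on overlaps and average entry size, that random column subsets of wide sparse matrices, of size proportional to the number of rows, are badly conditioned. Bad conditioning does not exclude exact recovery.

Worst-case analysis does not answer the question either. A $4\times4\times4$ block has 64 voxels and meets 48 rays, so the spark is at most 49 for all weights, contrary to the growth suggested in [16, Sect. 6.1].

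### 1.3 Stylized Problem

Let $V=[d]^3$ be the set of voxels, and let $A$ be the incidence matrix of the $3d^2$ axis-parallel *rays* and the voxels. A *positive weighting* is a matrix $\tilde A$ obtained by replacing the ones of $A$ by arbitrary positive numbers.

Once the matrix is fixed, particles $T_1,\dots,T_k$ are drawn independently and uniformly from $V$. Let $S=\{T_1,\dots,T_k\}$, let $x^*\ge0$ be any vector with support $S$, and put $b=\tilde Ax^*$. We consider the feasible set

$$\mathcal F=\{x\mid \tilde Ax=b,\ x\ge0\}$$

and, for a fixed cost vector $w$, the problems

$$\min w^\top x\quad\text{s.t. }\tilde Ax=b,\ x\ge0,\tag{1}$$

$$\min\|x\|_1\quad\text{s.t. }\tilde Ax=b.\tag{2}$$

A ray is *lit* if it meets $S$. Let $V_0$ be the set of voxels whose rays are all lit, and let $n_{red}=|V_0|$. These are the unknowns of the reduced system of [16, Prop. 2.1]. A voxel is *active* if it is positive in some $x\in\mathcal F$. The set $V_{act}$ of active voxels depends on $x^*$ only through $S$, and

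$$S\subseteq V_{act}\subseteq V_0.$$

The outer two sets do not depend on the weights. Our question is how close to $S$ the weights can bring the middle one.

### 1.4 Contribution and Organization

The answer consists of two main results and a complement.

1. **Almost all ghosts are active** (Thm. 5.1, Cor. 5.2). If $k/d^{3/2}\to\infty$ and $k\le d^2$, then, uniformly over all positive weightings,
$$\mathbb E[\dim\mathcal F]=(1-o(1))\,\mathbb E[n_{red}].$$
To first order, deleting the zero measurements is all that nonnegativity achieves.

2. **No halfspace isolates the particles** (Thm. 4.1, Cor. 4.2). This holds, in the range stated in the abstract, for all real matrices with bounded column sparsity and bounded row overlaps. In particular, there is an absolute constant $C$ such that, for $Cd^{3/2}\le k\le3d^2$, problems (1) and (2) fail with probability at least $1-2e^{-k/8}$ for every real matrix whose support lies in that of $A$.

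3. **The order $d^{3/2}$ is attained** (Thm. 6.1). Generic positive weights give $\mathcal F=\{x^*\}$ with high probability for $k\le1.87\,d^{3/2}$. The constant is the one found in [20] for random matrices, which we transfer to the cube.

The difficulty in the first two results is that a dual certificate has about $3k$ relevant real coordinates and may use them with unlimited precision. After the preliminaries of Section 2, we show in Section 3 that it can be replaced by a vector determined by a small fraction of these coordinates. The analysis uses only order comparisons, so the sizes of the weights never enter. Sections 4, 5 and 6 prove the three results.

The construction borrows Clarkson's sampling of constraints [4], the small fingerprints of the container method [1, 19], and the replacement of sparse objects by dense ones, one at a time, of Conlon, Fox and Zhao [5].

### 1.5 Notation

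We write $[k]=\{1,\dots,k\}$. Columns are indexed by a set $V$ of $n$ voxels, and $\tilde a_{ev}$ denotes an entry of $\tilde A$. Particles are identified with their indices in $[k]$ and counted with multiplicity. For $X\subseteq V$ let

$$u(X)=|X|/n,\qquad \nu(X)=|\{j\mid T_j\in X\}|/k.$$

Given fixed offsets $\gamma\in\mathbb R^n$, put

$$h_v(y)=(\tilde A^\top y)_v-\gamma_v,\qquad H^-(y)=\{v\mid h_v(y)<0\},\qquad H^+(y)=\{v\mid h_v(y)>0\}.$$

## 2 Preliminaries

### 2.1 Camera Systems

**Definition 2.1.** A *camera system* with parameters $\ell\ge2$, $L$ and $\kappa$ consists of partitions $R_1,\dots,R_\ell$ of $V$ into rays, and a matrix $\tilde A$ with one row per ray, such that

- (a) every ray has at most $L$ voxels, and $|R_i|\le\kappa n/L$ for all $i$;
- (b) rays of different cameras share at most one voxel;
- (c) $\tilde a_{ev}>0$ if $v\in e$, and $\tilde a_{ev}=0$ otherwise.

The ray of $R_i$ through $v$ is denoted by $e_i(v)$. We set

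$$\rho=kL/n,\qquad \mu=n\rho^\ell,\qquad \lambda=\mu/k=L\rho^{\ell-1}.$$

Roughly, these count particles per ray, ghosts, and ghosts per particle. The cube has $\ell=3$, $L=d$, $\kappa=1$, so $\mu=k^3/d^3$ and $\lambda=k^2/d^3$.

For $0\le i\le\ell$ let

$$V_i=\{v\mid e_j(v)\text{ is lit for all }j>i\}.$$

These sets increase from $V_0$ to $V_\ell=V$. A *star* with *center* $v$ is a tuple $(v;j_1,\dots,j_\ell)$ with distinct indices such that $T_{j_i}\in e_i(v)$ for all $i$. By (b), every voxel of $V_0\setminus S$ is the center of a star.

**Lemma 2.2.** *Let $\rho\le1\le\lambda$. Then the following hold.*

- *(a) $\mathbb E|V_i|\le k+n\rho^{\ell-i}\le2n\rho^{\ell-i}$.*
- *(b) $k\ge\lambda/\kappa^2$.*
- *(c) There is $K=K(\ell)$ such that, for any random set $J\subseteq[k]$ with $\mathbb E|J|\le\beta k$, the expected number of stars with an index in $J$ is at most $K\sqrt\beta\,\mu$.*

*Proof.* (a) An unoccupied voxel of $V_i$ needs distinct particles on $\ell-i$ given rays, which has probability at most $\rho^{\ell-i}$. Also $k\le\mu\le n\rho^{\ell-i}$.

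(b) A voxel is determined by two of its rays, so $n\le(\kappa n/L)^2$. Hence $\lambda\le L\rho=kL^2/n\le\kappa^2k$.

(c) Let $N_j$ count the stars containing $j$. The expected number of stars is at most $\mu$. Condition on the indices and particle positions of one star, and count second stars that share an index with it.

If exactly one index is shared, there are at most $\ell^2$ choices for it and its slot, at most $L$ centers, and in expectation at most $\rho^{\ell-1}$ completions. If several are shared, there are at most $(\ell+1)^\ell$ ways to place them, at most one center, and in expectation at most one completion. Thus

$$\mathbb E\sum_jN_j^2\le\ell\mu\big(\ell^2\lambda+(\ell+1)^\ell\big)\le K^2\mu\lambda.$$

By Cauchy–Schwarz, $\mathbb E\sum_{j\in J}N_j\le(\beta k\cdot K^2\mu\lambda)^{1/2}=K\sqrt\beta\,\mu$. □

### 2.2 Three Standard Results

*Sign vectors* [7, Ch. 1]. For $0<\varepsilon\le1$, the number of sign vectors in $\{-,0,+\}^N$ taken by $N$ affine functions on $\mathbb R^D$ is at most

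$$\sum_{j\le D}2^j\binom Nj\le\varepsilon^{-D}(1+2\varepsilon)^N\le\varepsilon^{-D}e^{2\varepsilon N}.\tag{3}$$

*The Vapnik–Chervonenkis inequality* [2, Sect. 3]. Suppose a class $\mathcal X$ of sets has at most $\Pi$ traces on any $N$ points. If $Z_1,\dots,Z_N$ are independent with law $P$, then

$$\mathbb E\sup_{X\in\mathcal X}\Big|\,|\{j\mid Z_j\in X\}|-NP(X)\Big|\le2\sqrt{2N\log(2\Pi)}.\tag{4}$$

*Strict complementarity* [9]. If (1) has an optimal solution, there is $y$ with $w+\tilde A^\top y\ge0$ such that equality holds exactly at the voxels that are positive in some optimal solution.

## 3 Compressing a Dual Vector

In this section we fix a camera system with $\rho\le1$, offsets $\gamma$, an integer $s\ge\kappa+2$ and $\varepsilon\in(0,1)$. We assume

$$\lambda\ge\max\{(s/\varepsilon)^\ell,\ \kappa^2/\varepsilon\},\tag{5}$$

so that $\varepsilon k\ge1$ by Lemma 2.2(b). Put

$$t=s^\ell,\qquad \pi_i=\frac{s^{\ell+1-i}\rho^{i-1}}{\lambda}\le\varepsilon^\ell,\qquad \delta=\ell\sqrt{2(\kappa+2)/s}.$$

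Let $y$ be a vector indexed by the rays. It may be an arbitrary function of $T_1,\dots,T_k$.

### 3.1 Construction

We replace $y$ by a vector $\hat y$, one camera at a time. Each new entry is chosen just large enough to satisfy a small sample of the inequalities $h_v\ge0$.

For each $i\in[\ell]$ draw the following objects, independently of each other and of the particles:

- a set $Q_i$ containing each ray of $R_{i+1},\dots,R_\ell$ independently with probability $\varepsilon$;
- a mark on each voxel, independently with probability $\pi_i/\varepsilon^{\ell-i}$;
- a uniformly random ordering of $V$.

Call these data $\omega_i$. A *candidate* of stage $i$ is a marked voxel $v$ whose rays $e_{i+1}(v),\dots,e_\ell(v)$ are lit and belong to $Q_i$. The *tests* of a ray $e\in R_i$ are the first $t$ candidates of stage $i$ on $e$, or all of them if there are fewer.

Let $y_{\min}$ be the smallest entry of $y$. For $i=1,\dots,\ell$ in turn, and $v\in e\in R_i$, define

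$$\phi_i(v)=\frac1{\tilde a_{ev}}\Big(\gamma_v-\sum_{j<i}\tilde a_{e_j(v)v}\,\hat y_{e_j(v)}-\sum_{j>i}\tilde a_{e_j(v)v}\,y_{e_j(v)}\Big),\tag{6}$$

$$\hat y_e=\max\big(\{y_{\min}\}\cup\{\phi_i(v)\mid v\text{ is a test of }e\}\big).\tag{7}$$

Call a lit ray *spoiled* if $\hat y_e>y_e$.

**Proposition 3.1.** *Suppose that $|H^-(y)|\le\mu/s^{\ell+1}$ always holds. Then $\mathbb E\,u(H^-(\hat y))\le\delta$, and the expected number of particles on spoiled rays is at most $\delta k$.*

*Proof.* Let $y^{(i)}$ agree with $\hat y$ on the first $i$ cameras and with $y$ on the others. For $v\in e\in R_i$ we have

$$h_v(y^{(i-1)})=\tilde a_{ev}\big(y_e-\phi_i(v)\big),\qquad h_v(y^{(i)})=\tilde a_{ev}\big(\hat y_e-\phi_i(v)\big).\tag{8}$$

Put $B_i=V_i\cap H^-(y^{(i)})$. We claim that

$$\mathbb E|B_i|\le(\kappa+2)\,\frac{n\rho^{\ell-i}}{s^{\ell+1-i}},\qquad 0\le i\le\ell.\tag{9}$$

For $i=0$ this follows from the hypothesis. For $i\ge1$, condition on the particles and on $\omega_1,\dots,\omega_{i-1}$. This fixes $V_i$, $\phi_i$ and $B_{i-1}$.

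Let $e\in R_i$ and $N=|V_i\cap e|$. Distinct voxels of $e$ have no other ray in common. Hence the voxels of $V_i\cap e$ are candidates independently, each with probability $\pi_i$. List them by decreasing $\phi_i$. By (7) and (8), the $j$-th voxel can belong to $B_i$ only if none of the first $j$ is a test.

In that event, either none of the first $j$ is a candidate, or there are more than $t$ candidates and the tests miss the first $j$. Given that there are more than $t$ candidates, the tests form a uniformly random $t$-subset of $V_i\cap e$. Therefore the conditional expectation of $|B_i\cap e|$ is at most

$$\sum_{j=1}^N\Big((1-\pi_i)^j+(1-j/N)^t\Big)\le\frac1{\pi_i}+\frac Nt.$$

Summing over $e$ gives $\mathbb E|B_i|\le\kappa n/(L\pi_i)+\mathbb E|V_i|/t$, and (9) follows from Lemma 2.2(a). The case $i=\ell$ yields $\mathbb E\,u(H^-(\hat y))\le(\kappa+2)/s\le\delta$.

Now let $e\in R_i$ be spoiled. Since $y_e\ge y_{\min}$, some test $v$ of $e$ has $\phi_i(v)>y_e$. As $e$ is lit, $v\in V_{i-1}$, and so $v\in B_{i-1}$ by (8). Under the conditioning above, each voxel is a test of stage $i$ with probability at most $\pi_i$. The expected number of spoiled rays in $R_i$ is thus at most

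$$\pi_i\,\mathbb E|B_{i-1}|\le(\kappa+2)k/s.$$

If $N_e$ denotes the number of particles on $e$, then $\mathbb E\sum_eN_e^2\le\ell k(1+\rho)\le2\ell k$. By Cauchy–Schwarz, the expected number of particles on spoiled rays is at most $\big(\ell(\kappa+2)k/s\cdot2\ell k\big)^{1/2}=\delta k$. □

### 3.2 Complexity

The vector $\hat y$ still depends on all particles through the values of $y$. We show that it ranges over a family too small to adapt to them.

Let $W\subseteq V$ be the union of the rays in $Q=Q_1\cup\dots\cup Q_\ell$, and call the particles in $W$ *sampled*. Then

$$\mathbb E\,u(W)=\mathbb E\,\nu(W)\le\ell^2\varepsilon.\tag{10}$$

Let $\mathcal G$ be the $\sigma$-field generated by $\omega_1,\dots,\omega_\ell$ and by the indices and positions of the sampled particles. Given $\mathcal G$, the other particles are independent and uniform on $V\setminus W$.

All tests are determined by $\mathcal G$. Apart from them, (7) uses only $y_{\min}$ and the values of $y$ on the lit rays of $Q$. Collect these values in $\theta\in\mathbb R^D$. The dimension $D$ is determined by $\mathcal G$, and $\mathbb E D\le1+\ell^2\varepsilon k$.

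Given $\mathcal G$, the recursion defines a vector $\hat y(\theta)$ for *every* $\theta\in\mathbb R^D$. The class

$$\mathcal X=\{H^-(\hat y(\theta)),\ H^+(\hat y(\theta))\mid\theta\in\mathbb R^D\}$$

is therefore determined by $\mathcal G$, and it contains $H^-(\hat y)$ and $H^+(\hat y)$. Let $\Pi(N)$ be its largest number of traces on a set of at most $N$ voxels.

**Lemma 3.2.** *There is $q=q(\ell,s)$ such that, for all integers $M\ge1$,*

$$\frac1k\,\mathbb E\log\big(2\Pi(Mk)\big)\le\varepsilon\big(2+(1+\ell^2)\log(1/\varepsilon)+2qM\big).$$

*For fixed $\ell,s,M$, the right side tends to zero with $\varepsilon$.*

*Proof.* The recursion has depth $\ell$, and each ray has at most $t$ tests. Unrolling it expresses $h_v(\hat y(\theta))$ through affine operations and at most $g=g(\ell,s)$ maxima of two arguments.

Resolve these maxima from the inside out. Each is decided by the sign of an affine function of $\theta$ that is determined by the earlier outcomes. The same then holds for the sign of $h_v$. So this sign is determined by the signs of a fixed list of at most $q=2^{g+1}$ affine functions.

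By (3), $\Pi(N)\le2\varepsilon^{-D}e^{2\varepsilon qN}$. Take logarithms and expectations, and use $\varepsilon k\ge1$. □

**Proposition 3.3.** *If $\varepsilon$ is sufficiently small in terms of $\ell,\kappa,s$, then*

$$\mathbb E\sup_{X\in\mathcal X}|\nu(X)-u(X)|\le\delta.$$

*Proof.* Let $k'$ be the number of unsampled particles, $\nu'$ their empirical distribution, and $u'$ the uniform distribution on $V\setminus W$. Then

$$|\nu(X)-u(X)|\le\nu(W)+u(W)+\frac{k'}k\,|\nu'(X)-u'(X)|,$$

where the last term is omitted if $k'=0$. Apply (4) conditionally on $\mathcal G$, then (10) and Jensen's inequality. The expectation in question is at most

$$2\ell^2\varepsilon+2\sqrt{2\,\mathbb E\log(2\Pi(k))/k},$$

and Lemma 3.2 completes the proof. □

## 4 Halfspaces and Sparse Matrices

### 4.1 A Lower Bound on the Number of Ghosts

The following theorem requires no imaging geometry and no sign condition. The particles are still $k$ independent uniform column indices.

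**Theorem 4.1.** *For all integers $\ell\ge2$, $\Delta\ge1$ and all $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $\tilde A\in\mathbb R^{m\times n}$, $n\le m^2$, have at most $\ell$ nonzero entries per column, and let the supports of any two rows share at most $\Delta$ columns. Fix $\gamma\in\mathbb R^n$, and let*

$$C\,m\,(m/n)^{1/(\ell-1)}\le k\le m.\tag{11}$$

*Then, with probability at least $1-e^{-\eta^2k/2}$, every set of the form*

$$\{v\mid(\tilde A^\top y)_v<\gamma_v\}\quad\text{or}\quad\{v\mid(\tilde A^\top y)_v\le\gamma_v\},\qquad y\in\mathbb R^m,\tag{12}$$

*that contains at least $\eta k$ particles has more than $c\,n(k/m)^\ell$ elements.*

*Proof.* *Reduction to a camera system.* The family (12) can only grow when the row space grows. We may therefore split a row into rows with disjoint supports, change the sign of a row, and add rows. Taking $C\ge1$ gives $n\ge m$. Put $L=\lfloor n/m\rfloor$, so that $n/(2m)\le L\le m\le n/L$.

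Each column shares two rows with fewer than $\ell^2\Delta$ other columns. Color the columns greedily with $\ell^2\Delta$ colors so that columns of equal color share at most one row. Number the nonzero entries of each column $1,2,\dots$. Split every row according to the color, the number and the sign of its entries. Make all pieces positive, and cut them into pieces with at most $L$ entries. The pieces with number $i$ become rays of camera $i$. There are at most $2\ell^2\Delta m+n/L$ of them, and any two rays share at most one voxel.

Camera $i$ may still miss some voxels. For $i=1,\dots,\ell$ in turn, color the missed voxels greedily with $\ell L$ colors so that no existing ray contains two of equal color. Cut the color classes into pieces of at most $L$ voxels, and add these to camera $i$ as rays with unit weights. This adds at most $\ell L+n/L$ rays.

The result is a camera system with $\kappa=2\ell^2\Delta+\ell+2$ and $k/(2m)\le\rho\le1$. In particular,

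$$\mu\ge2^{-\ell}n(k/m)^\ell,\qquad\lambda\ge2^{-\ell}C^{\ell-1}.$$

*Expectation.* Choose $s$ so that $\delta\le\eta/12$, then $\varepsilon$ as in Prop. 3.3, and then $C$ so that (5) holds. Call a set *small* if it has at most $\mu/s^{\ell+1}$ elements.

If there are small sets $H^-(y)$, choose one that contains the most particles. The weights are now positive, so a particle of $H^-(y)$ on no spoiled ray belongs to $H^-(\hat y)$. Props. 3.1 and 3.3 give

$$\mathbb E\,\nu(H^-(y))\le\delta+\mathbb E\,\nu(H^-(\hat y))\le2\delta+\mathbb E\,u(H^-(\hat y))\le3\delta.$$

There are finitely many sets of the second form in (12). They all become sets of the first form when the offsets are raised by one sufficiently small deterministic amount, so the same bound applies to them. Thus the largest number $Z$ of particles in a small set (12) satisfies $\mathbb EZ\le6\delta k\le\eta k/2$. Here $Z=0$ if there is no such set.

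*Concentration.* Moving one particle changes $Z$ by at most one. The bounded differences inequality [2, Sect. 3] gives $\Pr(Z\ge\eta k)\le e^{-\eta^2k/2}$. Take $c=2^{-\ell}s^{-\ell-1}$. □

*Remark 4.1.* The order of the bound is optimal. Consider a camera system whose rays all have length $L$, so that $\mu=\ell^\ell n(k/m)^\ell$. Let $\gamma=0$ and let $y$ indicate the unlit rays. The second set in (12) is then $V_0$. It contains all particles and has expected size at most $k+\mu$.

### 4.2 Consequences for Convex Reconstruction

**Corollary 4.2.** *Let $\tilde A$ be as in Thm. 4.1, fix $w\in\mathbb R^n$, and assume (11) with a sufficiently large $C=C(\ell,\Delta)$. With probability at least $1-2e^{-k/8}$, both of the following hold.*

- *(a) No $x^*\ge0$ with support $S$ is the unique solution of (1) for $b=\tilde Ax^*$.*
- *(b) No $x^*$ with support $S$, whatever its signs, is the unique solution of (2) for $b=\tilde Ax^*$.*

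*Proof.* Apply Thm. 4.1 with $\eta=1/2$, once for $\gamma=-w$ and once for $\gamma=-\mathbf 1$. Enlarge $C$ so that $c\,n(k/m)^\ell\ge k$.

Uniqueness in (a) and strict complementarity would give $S=\{v\mid(\tilde A^\top y)_v\le-w_v\}$. This set contains all particles and has at most $k$ elements, which is excluded.

For (b), write (2) as a linear program in the positive and negative parts of $x$. Uniqueness would give $y$ such that the positive entries of $x^*$ are indexed by $\{v\mid(\tilde A^\top y)_v\le-1\}$, and the negative entries by the corresponding set for $-y$. One of these sets contains at least $k/2$ particles and has at most $k$ elements, which is again excluded. □

For $m=3d^2$ and $n=d^3$, the left side of (11) is a constant multiple of $d^{3/2}$. The choice $w=0$ covers uniqueness of the nonnegative solution.

*Remark 4.2.* Thm. 4.1 also applies to strictly convex separable regularizers, such as entropy or the squared norm. Let $f_v$ be fixed strictly convex functions on $[0,\infty)$, and suppose a reconstruction $\hat x$ satisfies the optimality condition $(\tilde A^\top y)_v\in\partial f_v(\hat x_v)$ for some $y$. For a fixed level $\tau>0$,

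$$\{v\mid\hat x_v>\tau\}=\{v\mid(\tilde A^\top y)_v>f_v'(\tau+)\},$$

which has the form (12) after a change of sign. The data term plays no role.

*Remark 4.3.* These bounds do not reflect a lack of information. Consider a positive weighting of the cube, with independent, continuously distributed intensities. Almost surely, the numbers $b_e/\tilde a_{ev}$ for $e=e_1(v),e_2(v)$ are equal and positive exactly when $v$ is the only occupied voxel on these two rays. This nonconvex test, known from verification decoding [20], misses an expected fraction at most $2k/d^2$ of the particles.

## 5 The Set of Positive Solutions

### 5.1 Almost All Ghosts Are Active

By Thm. 4.1, the active voxels make up at least a constant fraction of the reduced system. A certificate for $\mathcal F$ satisfies all its inequalities and is tight at the particles. This raises the fraction to one.

**Theorem 5.1.** *For all $\ell\geq 2$, $\kappa$ and $\eta>0$ there is $C$ such that every camera system with $\rho\le1$ and $\lambda\ge C$ satisfies*

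$$\mathbb E\,|V_0\setminus V_{act}|\le\eta\mu.$$

*Proof.* Let $\gamma=0$. Strict complementarity with $w=0$ gives $y$ such that $h_v(y)\ge0$ for all $v$, with equality exactly on $V_{act}$. Since $H^-(y)$ is empty, Section 3 applies.

Let $\xi\in(0,1)$, $M=\lceil3e^22^\ell/\xi\rceil$ and $r=\lceil\xi k\rceil$. Choose $s$ so that $\delta\le\xi/(4M)$. Then choose $\varepsilon$ so small that Prop. 3.3 applies, that $\ell^2\varepsilon\le\xi$, and that Lemma 3.2 gives

$$\mathbb E\log(2\Pi(Mk))\le\xi^2k.\tag{13}$$

Finally, using Lemma 2.2(b), choose $C$ so that (5) holds, $r\le2\xi k$ and $e^{-r}\le\xi$.

*Step 1: $\hat y$ equals $y$ at most particles.* Call a particle *bad* if it lies on a spoiled ray or in $H^-(\hat y)$. By Props. 3.1 and 3.3, the expected number of bad particles is at most $3\delta k$. Any other particle $T$ satisfies

$$0\le h_T(\hat y)\le h_T(y)=0.$$

The weights are positive and $\hat y\le y$ on the rays through $T$. Hence $\hat y=y$ on all these rays.

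In particular, $X^*=H^+(\hat y)$ contains only bad particles. By Prop. 3.3, $\mathbb E\,u(X^*)\le4\delta$, and so

$$\Pr\big(u(X^*)>1/M\big)\le\xi.\tag{14}$$

*Step 2: small members of $\mathcal X$ contain few centers.* We combine double sampling with the deletion method [13]. Call $X\in\mathcal X$ *heavy* if $u(X)\le1/M$ and, for every $J_0\subseteq[k]$ with $|J_0|\le\ell r$, at least $\xi\mu$ stars have their center in $X$ and avoid both $J_0$ and the sampled particles. We show that

$$\Pr(\text{some }X\in\mathcal X\text{ is heavy})\le4\xi.\tag{15}$$

Condition on $\mathcal G$. Call a sequence in $V^r$ *covered* if its entries lie in one $X\in\mathcal X$ with $u(X)\le1/M$. Let $\alpha$ be the fraction of covered sequences.

Draw $Mr$ fresh independent uniform voxels and an independent uniform $r$-subset $I$ of the positions. If the subsequence at $I$ is covered, choose a covering set $X$ as a function of that subsequence. The expected number of other positions whose voxel lies in $X$ is at most $r$. So with conditional probability at least $1/2$, the trace of $X$ consists of at most $3r$ positions. On the other hand, given all $Mr$ voxels, at most $\Pi(Mr)\binom{3r}r$ sets $I$ lie in such a trace. Therefore

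$$\alpha\le2\Pi(Mr)\binom{3r}r\Big/\binom{Mr}r\le2\Pi(Mk)\,(3/M)^r.$$

Suppose $u(W)\le1/2$. An unsampled particle then lies on a given ray with conditional probability at most $2L/n$. Count the sequences of $r$ stars that use only unsampled particles, have pairwise disjoint index sets, and have a covered sequence of centers. Their conditional expected number is at most

$$\alpha n^r(2\rho)^{\ell r}=\alpha(2^\ell\mu)^r.$$

A heavy set yields at least $(\xi\mu)^r$ such sequences, by choosing the stars one after another. By Markov's inequality, the conditional probability of a heavy set is at most

$$\alpha(2^\ell/\xi)^r\le2\Pi(Mk)e^{-2r}.$$

By (10), $\Pr(u(W)>1/2)\le2\xi$. By (13), $\Pr(2\Pi(Mk)>e^r)\le\xi$. Since $e^{-r}\le\xi$, this proves (15).

*Step 3: counting inactive voxels.* If one of the events in (14) and (15) occurs, let $J=[k]$. Otherwise $u(X^*)\le1/M$ and some $J_0$ witnesses that $X^*$ is not heavy. In that case let $J$ consist of $J_0$, the sampled particles and the bad particles. Then $\mathbb E|J|\le(2\ell+7)\xi k$, and fewer than $\xi\mu$ stars avoid $J$ and have their center in $X^*$.

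Every $v\in V_0\setminus V_{act}$ is the center of a star. If this star avoids $J$, Step 1 gives $\hat y=y$ on all rays through $v$. Then $h_v(\hat y)=h_v(y)>0$, that is, $v\in X^*$. Lemma 2.2(c) now yields

$$\mathbb E\,|V_0\setminus V_{act}|\le\xi\mu+K\sqrt{(2\ell+7)\xi}\;\mu,$$

which is at most $\eta\mu$ for small $\xi$. □

### 5.2 Dimension of the Feasible Set

**Corollary 5.2.** *For every $\eta>0$ there is $C$ such that, for $Cd^{3/2}\le k\le d^2$ and every positive weighting of $A$,*

$$(1-\eta)\,\mathbb E[n_{red}]\le\mathbb E[\dim\mathcal F]\le\mathbb E[n_{red}].$$

*In particular, if $k/d^{3/2}\to\infty$ and $k/d^2\to0$, then $\mathbb E[\dim\mathcal F]=(1+o(1))\,k^3/d^3$, uniformly in the weights.*

*Proof.* Some point of $\mathcal F$ is positive on all of $V_{act}$. So $\dim\mathcal F$ equals $|V_{act}|$ minus the rank of the active columns. These columns meet only lit rays, so their rank is at most $3k=3\mu/\lambda$. Hence

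$$0\le n_{red}-\dim\mathcal F\le|V_0\setminus V_{act}|+3\mu/\lambda.$$

A voxel lies in $V_0$ if it is empty and each of its rays carries exactly one particle. Together with Lemma 2.2(a), this gives

$$k+\mu\ge\mathbb E[n_{red}]\ge d^3k(k-1)(k-2)\Big(\frac{d-1}{d^3}\Big)^3\Big(1-\frac3{d^2}\Big)^{k}=(1-o(1))\,\mu e^{-3\rho}$$

as $d\to\infty$. The hypothesis forces $d\ge C^2$ and $\lambda\ge C^2$. Both assertions follow from Thm. 5.1. □

## 6 Unique Positive Solution at Lower Densities

We return to the cube and show that the order $d^{3/2}$ is attained. A *box* is a product of three two-element subsets of $[d]$. A *tetrahedron* consists of four of its corners, no two on a common ray. These are the nonunique configurations of [16, Fig. 3].

Call a positive weighting *generic* if the eight columns of every box are linearly independent. Independent continuous weights are almost surely generic. Indeed, the four corners of a face and the four rays joining them give a $4\times4$ determinant that is a difference of two distinct monomials, and a box consists of two opposite faces.

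Let

$$c_*=\Big(\min_{0<x<1}\frac{-\log(1-x)}{x^4}\Big)^{1/2}=1.873\ldots$$

This is the constant $\bar\alpha_3$ of [20, Thm. 7].

**Theorem 6.1.** *Let $0<c<c_*$ and $d\to\infty$.*

- *(a) If $k\le cd^{3/2}$, then with probability tending to one, $\mathcal F=\{x^*\}$ for every generic positive weighting.*
- *(b) If $k/d^{3/2}\to c$, then for the unperturbed matrix $\Pr(\mathcal F=\{x^*\})\to e^{-c^4/4}$.*

*Proof.* Uniqueness fails exactly when some null vector $z\ne0$ is nonnegative outside $S$. This property is increasing in $S$. By comparison with a Poisson number of particles, it suffices to treat the model in which each voxel belongs to $S$ independently with probability $p=cd^{-3/2}$.

*Step 1: small sets.* A *plane* is a set of voxels with one coordinate fixed. For $Y\subseteq V$, let $f(Y)$ be the number of planes meeting $Y$ minus $\frac32|Y|$.

Up to relabeling the values of each coordinate, there are at most $j^{3j}$ sets of $j$ voxels. The expected number of copies of $Y$ in $S$ is at most $c^{|Y|}d^{f(Y)}$. So with probability at least $1-d^{-1/2+o(1)}$,

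$$f(Y)\ge0\quad\text{for all }Y\subseteq S\text{ with }|Y|\le\sqrt{\log d}.\tag{16}$$

*Step 2: trees.* A *tree of depth $0$* at a ray $e$ is empty. A *tree of depth $h$* at $e$ consists of a choice of $g\in e$, two voxels $T',T''\ne g$, one on each of the other rays through $g$, and trees of depth $h-1$ at the four rays through $T'$ or $T''$ that miss $g$. It is *proper* if all its voxels of type $T',T''$ are distinct and belong to $S$.

Let $x_h$ be the probability that a given ray carries a proper tree of depth $h$. We use two inequalities for increasing events [10, Ch. 2]. By the van den Berg–Kesten inequality, the probability of disjoint occurrence is at most the product of the probabilities. So a fixed $g$ works with probability at most $d^2p^2x_{h-1}^4$. By Harris' inequality, the failures of the different $g\in e$ are positively correlated. Hence

$$x_h\le1-\big(1-c^2x_{h-1}^4/d\big)^d.$$

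As $c<c_*$, the iterates of $x\mapsto1-e^{-c^2x^4}$ starting from $1$ tend to zero. Thus $x_{h_0}\le1/4$ for a fixed $h_0$ and all large $d$. From then on $x_h\le4x_{h-1}^4\le x_{h-1}^2$. So $x_h\le d^{-3}$ for some $h=O(\log\log d)$, and with probability tending to one no ray carries a proper tree of depth $h$. Assume this and (16) from now on.

*Step 3: a stable set.* Let $z\ne0$ be a null vector of a positive weighting that is nonnegative outside $S$. Put $U=\{v\mid z_v<0\}$, a nonempty subset of $S$, and $G=\{v\mid z_v>0\}$. A ray meets $U$ if and only if it meets $G$.

Call a nonempty $Y\subseteq U$ *stable* if $f(Y)$ cannot be lowered by adding at most $4h$ voxels of $U$. A single voxel has $f=3/2$, and each decrease is at least $1/2$. By (16) there is therefore a stable $Y$ with $|Y|\le1+12h$. We claim that

$$\text{if one ray through }g\in G\text{ meets }Y,\text{ then all three do.}\tag{17}$$

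Suppose $g$ violates (17), and let $e_0$ be a ray through $g$ that meets $Y$. For each ray $e$ meeting $U$, fix $g(e)\in G\cap e$ and $T(e)\in U\cap e$, with $g(e_0)=g$. To *expand* $e$ means to add $T(e')$ and $T(e'')$, where $e',e''$ are the other rays through $g(e)$. Repeated expansion defines a tree of depth $h$ at $e_0$, whose nodes are the expanded rays. We show that it is proper, contradicting Step 2.

Take any two nodes. Starting from $Y$, expand them and their ancestors in order of depth. This adds at most $4h$ voxels. An expansion meets at most three new planes: the plane spanned by $e'$ and $e''$, the plane $\Sigma(T(e'))$ through $T(e')$ orthogonal to $e'$, and the analogous plane $\Sigma(T(e''))$. Call it *free* if it adds two new voxels and three new planes. It suffices to show that all these expansions are free.

Consider the first one that is not, say at $e$. If it adds exactly one new voxel, it adds at most one new plane. If it adds two, it adds at most two new planes. Either way $f$ drops below $f(Y)$, contrary to stability. So it adds nothing, and in particular it is not the expansion at the root.

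The node $e$ is thus attached to a voxel $T$ created by a free expansion, and $e\subseteq\Sigma(T)$. A free expansion places voxels only in new planes and in planes containing the expanded ray. Hence $\Sigma(T)$ contains only $T$ until one of the two nodes attached to $T$ is expanded. As we proceed by depth, it now contains at most one further voxel $T'$, created by the other such node. For the same reason, $\Sigma(T')$ still contains only $T'$.

Let $e'$ be the second ray through $g(e)$ in $\Sigma(T)$. It misses $T$, so $T(e')=T'$. The voxel $T'$ was reached along a ray parallel to $e$. Therefore $\Sigma(T')$ is the plane spanned by $e'$ and $e''$, and it also contains $T(e'')\ne T'$. So $T(e'')$ is new, a contradiction. This proves (17).

*Step 4: a box.* Let $T\in Y$, let $e$ be a ray through $T$, and let $g\in G\cap e$. By (17), each of the two planes containing $e$ has a second voxel of $Y$, whose coordinate along $e$ equals that of $g$. So every plane meeting $Y$ contains at least two of its voxels. Since $f(Y)\ge0$, it contains exactly two.

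Applying this to the three rays through $T=(i,j,l)$ shows that $Y$ contains a tetrahedron

$$Y_0=\{(i,j,l),\ (i',j',l),\ (i',j,l'),\ (i,j',l')\},$$

and that the six planes of $Y_0$ contain no other voxel of $Y$.

Consider the twelve rays meeting $Y_0$. A voxel of $U$ on one of them belongs to $Y$ by stability, hence to $Y_0$. A voxel of $G$ on one of them is a corner of the box by (17). Thus the restriction of $z$ to the box is a nonzero null vector. This is impossible for a generic weighting, which proves (a).

For $A$, every tetrahedron in $S$ destroys uniqueness, and we have shown that with high probability nothing else does. The expected number of tetrahedra is $2\binom d2^3p^4\to c^4/4$. The expected number of intersecting pairs is $O(d^9p^7+d^7p^6)=o(1)$. By the inequalities of Harris and Janson [12, Ch. 2], the probability of no tetrahedron tends to $e^{-c^4/4}$. □

## 7 Conclusion and Further Work

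In the three-camera model, perturbation improves recovery below $c_*d^{3/2}$ particles by resolving the tetrahedra, which occur with probability bounded away from zero at any fixed multiple of $d^{3/2}$. It cannot change the order of the threshold for linear programming. For $d^{3/2}\ll k\le d^2$, positive weights do not even change the leading term of the expected dimension of the feasible set.

Our upper constants are large, and we have not determined whether designed weights beat random ones by a constant factor. The overlap hypothesis also leaves out discretizations in which neighboring pixels see long stretches of the same voxels. By Thm. 4.1, a system with a bounded number of entries per column must use such overlaps if $\ell_1$-minimization is to exceed the order in (11).
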